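\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\matdist}{\text{mat-dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Wi}{W_{\mathrm{init}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Low Rank Phase Retrieval from Order $nr^2$ Measurements,\\ at Any Condition Number and Accuracy}
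\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Low Rank Phase Retrieval (LRPR), an $n\times q$ matrix $X^*$ of rank $r$ has to be found from the magnitudes of $m$ Gaussian projections of each column, drawn independently for different columns. The first guarantee for this problem needed $mq\gtrsim nr^4\log(1/\epsilon)$ measurements to reach accuracy $\epsilon$, and the best later ones need $mq\gtrsim nr^2(r+\log(1/\epsilon))$. All of them hide a high power of the condition number of $X^*$.

We give a polynomial time algorithm that converges geometrically to $X^*$, with high probability, whenever $mq\ge C\mu^2nr^2$ and $m\ge C(r+\log q)$. Here $\mu$ is the incoherence of the right singular vectors and $C$ is an absolute constant. This saves a factor of $r$ and removes the condition number and the accuracy from the sample complexity. We also show that order $\mu^2nr+qr$ measurements determine $X^*$ uniquely, and we prove a low-degree lower bound which indicates that the factor $\mu^2r^2$ cannot be reduced by efficient algorithms.
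\end{abstract}

\section{Introduction}
Phase retrieval (PR) is the task of finding a vector $x^*\in\R^n$, up to sign, from the magnitudes of its inner products with known design vectors. For Gaussian designs, efficient algorithms succeed with $Cn$ measurements \cite{twf,rwf}. Going below $n$ requires structure. Vaswani, Nayer and Eldar \cite{tsp} proposed to use structure that is shared by many signals: if the frames of an image sequence lie in one low dimensional subspace, then their measurements can be pooled to learn it. This is the Low Rank PR (LRPR) problem.

Nayer, Narayanamurthy and Vaswani \cite{nnv} proved the first complete guarantee for LRPR, and Nayer and Vaswani \cite{nv21,nv23} improved it. Three losses remain in these results. The sample complexity is at least cubic in the rank, it grows polynomially with the condition number, and it diverges as the target error goes to zero. This paper reduces the first loss to a quadratic dependence and eliminates the other two.

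\subsection{Low Rank PR (LRPR) Problem Setting and Notation}
Let $X^*=[x_1^*,\dots,x_q^*]\in\R^{n\times q}$ be a fixed matrix of rank $r$. The data are
\begin{equation}\label{model}
y_{ik}=|a_{ik}'x_k^*|,\qquad i\in[m],\ k\in[q],
\end{equation}
together with the design vectors $a_{ik}$, which are independent standard Gaussian vectors in $\R^n$. A prime denotes transpose. Following \cite{nnv}, we write the reduced SVD as $X^*=U^*\Sigma^*B^*$, where $B^*=[b_1^*,\dots,b_q^*]$ has $r$ orthonormal rows, and we set $\kappa=\sigma^*_{\max}/\sigma^*_{\min}$.

\emph{Right Incoherence.} Our only assumption on $X^*$ is the one made in \cite{nnv}:
\begin{equation}\label{incoh}
\max_k\|b_k^*\|^2\le\mu^2r/q .
\end{equation}

\subsubsection{Notation}
The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The submatrix of $M$ with columns in $S$ is $M_S$. For a subspace $W$, the projectors onto $W$ and its complement are $P_W$ and $P_W^\perp$. We also write $U^*$ for the span of $U^*$, and $P_*$ for $P_{U^*}$. Errors are measured by $\dist(x,z)=\min(\|x-z\|,\|x+z\|)$ and by
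\[
\matdist(\hat X,X^*)^2=\sum_k\dist(\hat x_k,x_k^*)^2,\qquad
\sin\Theta(W,U^*)=\|P_W^\perp U^*\|,\qquad
\err(W)=\|P_W^\perp X^*\|_F .
\]
We let $\sgn(0)=1$ and use $\circ$ for the entrywise product. The letters $c,C$ stand for positive absolute constants that may change between uses. Almost surely a column is zero exactly when its measurements are zero, so we set such columns aside. For the others, $\bar x_k=x_k^*/\|x_k^*\|$ and $\bar X=[\bar x_1,\dots,\bar x_q]$.

\begin{table}[t]
\caption{Guarantees for LRPR, up to absolute constants. The parameter $\tilde\mu$ of \cite{nv23} is defined by $\max_k\|x_k^*\|\le\tilde\mu\sigma_{\max}^*\sqrt{r/q}$; this implies \eqref{incoh} with $\mu=\kappa\tilde\mu$.}
\label{tab}
\centering
\begin{tabular}{lll}\toprule
 & Total measurements $mq$ & New measurements in each iteration\\ \midrule
AltMinLowRaP \cite{nnv} & $\kappa^{12}\mu^4nr^4\log(1/\epsilon)$ & at least $\max(r,\log q,\log n)$ per column\\
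AltMinLowRaP \cite{nv21} & $\kappa^8\mu^2nr^3+\kappa^4\mu^2nr^2\log(1/\epsilon)$ & at least $\max(r,\log q,\log n)$ per column\\
AltGD-Min \cite{nv23} & $\kappa^6\tilde\mu^2nr^2(r+\log(1/\epsilon))$ & at least $\max(r,\log q,\log n)$ per column\\
\textbf{Theorem \ref{main}} & $\bm{\mu^2nr^2}$ & none; $m\gtrsim r+\log q$ in total\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions and their Significance and Novelty}
We introduce an algorithm, LowRaP-Pursuit, and prove that it solves LRPR to any accuracy when $mq\ge C\mu^2nr^2$ and $m\ge C(r+\log q)$ (Theorem \ref{main}). It is given $r$, but it does not need $\mu$, $\kappa$ or the singular values. Two further results describe the limits of the problem. The solution is almost surely unique once $mq>\mu^2nr+qr$ (Proposition \ref{unique}). On the other hand, for fixed $r,\mu$ and $mq\le\mu^2nr^2/100$, there are well-conditioned instances that low-degree polynomials cannot tell apart from noise (Theorem \ref{lowdeg}).

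\subsubsection{Significance}
Table \ref{tab} compares Theorem \ref{main} with the guarantees known to us. For $q=n$ and constant $\mu$, earlier results allow $m\ll n$ only if $r\ll n^{1/3}$ and $X^*$ is well conditioned. Ours allows it for $r\ll n^{1/2}$ and arbitrary singular values. An informal argument in \cite[Sec.~II-C]{nv21} suggested that non-convex methods need $nr^3$ measurements for initialization. Theorem \ref{main} shows that they do not, and Sec.~\ref{sec:limits} gives evidence that the barrier lies at $\mu^2nr^2$.

\subsubsection{Novelty}
Earlier analyses start from an estimate that is close to $U^*$ in every direction. This is the source of the factor $r^3$ and of a dependence on $\kappa$. Our initial subspace $\Wi$ may miss some directions of $U^*$ entirely. What we require is that, for every $W\supseteq\Wi$, almost all of $\err(W)$ comes from columns that make a small angle with $W$. The signs of most measurements of such a column can be inferred, so these columns behave as if the problem were linear. Lemma \ref{key} derives this property from a spectral norm bound on the \emph{normalized} columns, in which $\kappa$ plays no role.

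The second difficulty is the reuse of measurements. When $m<n$, the design of one column cannot behave well on all low dimensional subspaces. We show that, simultaneously for all subspaces of dimension $O(r)$, only $O(nr/m)$ columns behave badly (Lemma \ref{regular}). These columns change from one iteration to the next, and we treat them as adversarial outliers. The analysis of the iterations then becomes deterministic.

\subsection{Review of Related Work}
\subsubsection{LRPR and its linear version}
The closest works are \cite{nnv,nv21,nv23}. From them we take the general plan of a pooled spectral initialization followed by low dimensional PR for each column. The paper \cite{nv21} also treats complex and noisy measurements, which we do not. The version of \eqref{model} with known signs is studied as column-wise sensing \cite{srinivasa,nv23} and as multi-task representation learning \cite{theku,cck}. The recent sharp rates of \cite{cck} extend to nonlinear links through the statistic $\sum_iy_{ik}a_{ik}$. Under \eqref{model} this statistic has mean zero, so those results do not cover LRPR.

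\subsubsection{Ideas borrowed from other problems}
Our column solver is Reshaped Wirtinger Flow (RWF) \cite{rwf}, started from an exponentially weighted spectral estimate as in \cite{gaoxu}. Indicator weights in spectral methods are also standard \cite{luli}. Enlarging a subspace and then pruning it is the scheme of CoSaMP \cite{cosamp} and ADMiRA \cite{admira}. Repeated deletion of high leverage points is the outlier removal method analyzed by Dunagan and Vempala \cite{dv}; we apply it with ridge leverage scores \cite{cmm}. That an incoherent matrix tolerates a $c/(\mu^2r)$ fraction of outlying columns was shown, for a convex program, in \cite{xcs}. Repeating an SVD on the columns that are not yet explained appears in work on PCA with outliers \cite{bk}. The methods of Sec.~\ref{sec:limits} are credited there.

\subsection{Organization}
Sec.~\ref{sec:alg} contains the algorithm and its guarantee, and Sec.~\ref{sec:proof} contains the proof. Sec.~\ref{sec:limits} discusses optimality and Sec.~\ref{sec:concl} concludes. The technical lemmas and the results of Sec.~\ref{sec:limits} are proved in the appendices.

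\section{Low Rank PR: Algorithm and Guarantee}\label{sec:alg}
\subsection{LowRaP-Pursuit algorithm}
\subsubsection{Main idea}
The algorithm computes a subspace $\Wi$ of dimension $O(r)$ once and keeps it throughout. Given an estimate $U^t$ of $U^*$, it fits every column inside $\Wi+U^t$. It then \emph{expands} this subspace by the leading directions of the residual gradients and fits the columns again. Finally it \emph{prunes}: it discards fits of high leverage and takes the top $r$ singular vectors of the rest. Expansion divides the error bound by a large constant, and pruning loses only a smaller one.

\subsubsection{Details}
Divide the measurements of each column into an \emph{initial}, a \emph{main} and a \emph{final} batch of $p=\lfloor m/3\rfloor$ measurements each. Unless stated otherwise, $A_k\in\R^{n\times p}$ and $y_k=|A_k'x_k^*|$ refer to the main batch. The constants and parameters are
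\begin{equation}\label{params}
C_1=12^5+1,\qquad \gamma=\frac{(200C_1^2)^{-4}}{3C_1},\qquad s=\frac{Knr}{p},\qquad \ell=\frac{\gamma^4}{s},\qquad L=T+\lceil\log_2(1/\gamma)\rceil .
\end{equation}
Here $T$ is the number of iterations and $K$ is a large absolute constant, chosen after $\gamma$. The number $s$ will bound the number of outliers, and $\ell$ will bound $\|b_k^*\|^2$. For each column define
\[
\nu_k=\frac{\|y_k\|}{\sqrt p},\qquad
D_k=2I-\frac{2\sqrt2}{p}\sum_{i=1}^pe^{-y_{ik}^2/(2\nu_k^2)}a_{ik}a_{ik}',\qquad
g_k(z)=\frac1pA_k\big(\sgn(A_k'z)\circ y_k-A_k'z\big).
\]
These are estimates of $\|x_k^*\|$, of $\bar x_k\bar x_k'$ and of $x_k^*-z$. Given a subspace $W$, let $w$ maximize $w'D_kw$ over unit vectors of $W$, and put
\[
z^0=\nu_kw,\qquad z^{\tau+1}=z^\tau+P_Wg_k(z^\tau),\qquad \Fit_k(W):=z^L .
\]
For $W=\{0\}$ we put $\Fit_k(W)=0$. Algorithm \ref{alg} lists all the steps.

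\subsubsection{Initialization}
One spectral step on all columns would cost $\mu^4nr^2$ measurements in our analysis, because columns that are already explained still contribute noise. To obtain $\mu^2$, we work in rounds $j=J,\dots,0$, using more and more measurements on fewer and fewer columns. Let
\[
q_j=4^{j+1}rs,\qquad p_j=\lceil p/2^{j+2}\rceil,\qquad \omega_j=\frac{\gamma^2q_j}{60r},
\]
and let $J$ be the least $j\ge0$ with $q_j\ge q$. Since $rs\ge1/p$, we have $J\le\log_4(pq)$. Hence $\sum_jp_j\le p/2+J+1\le p$ when $p\ge C(1+\log q)$, and the initial batch contains disjoint blocks $I_j$ of sizes $p_j$. Round $j$ selects a set $S_j$ of unexplained columns and forms
\begin{equation}\label{Yj}
Y_j=\frac1{p_j}\sum_{k\in S_j}\sum_{i\in I_j}\mathbf 1_{\{y_{ik}>\nu_k\}}(a_{ik}a_{ik}'-I).
\end{equation}

\begin{algorithm}[t]
\caption{LowRaP-Pursuit}\label{alg}
\begin{algorithmic}[1]
\STATE $W_J\gets\{0\}$.
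\FOR{$j=J,J-1,\dots,0$}
\STATE $S_j\gets\{k:\|P_{W_j}D_kP_{W_j}\|<1-5\gamma^2\}$.
\STATE $Q_j\gets$ span of the eigenvectors of $Y_j$ with eigenvalue above $\omega_j$.
\STATE If $j\ge1$: $W_{j-1}\gets W_j\,+$ span of the left singular vectors of $P_{W_j}^\perp P_{Q_j}$ with singular value above $\gamma$.
\ENDFOR
\STATE $\Wi\gets W_0+Q_0$; \ $U^0\gets\{0\}$; \ $\Delta_t\gets2^{1-t}(\sum_k\nu_k^2)^{1/2}$ for $t\ge0$.
\FOR{$t=0,\dots,T-1$}
\STATE \emph{Expand:} $W\gets\Wi+U^t$, and $\tilde x_k\gets\Fit_k(W)$ for all $k$.
\STATE $\tilde g_k\gets g_k(\tilde x_k)$ if $\big\|y_k-|A_k'\tilde x_k|\big\|\le2C_1\sqrt{p\ell}\,\Delta_t$, and $\tilde g_k\gets0$ otherwise.\label{line:trunc}
\STATE $Q\gets$ span of the top $r$ left singular vectors of $G=P_W^\perp[\tilde g_1,\dots,\tilde g_q]$; \ $W^+\gets W+Q$.
\STATE \emph{Prune:} $\hat x_k\gets\Fit_k(W^+)$ for all $k$; \ $\delta\gets\Delta_t/8$.
\STATE Start from $\cS=[q]$ and write $N_\cS=\delta^2I+\hat X_\cS\hat X_\cS'$. While some $k\in\cS$ has $\hat x_k'N_\cS^{-1}\hat x_k>9\ell$, delete it from $\cS$.\label{line:filter}
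\STATE $U^{t+1}\gets$ span of the top $r$ left singular vectors of $\hat X_\cS$.\label{line:svd}
\ENDFOR
\STATE Output $U^T$ and $\hat x_k\gets\Fit_k(U^T)$, $k\in[q]$, with these last fits computed from the final batch.
\end{algorithmic}
\end{algorithm}

\subsection{Guarantee}
\begin{theorem}\label{main}
There are absolute constants $K,C,c$ for which the following holds. Let $X^*$ be an $n\times q$ matrix of rank $r$ that satisfies \eqref{incoh} and is measured as in \eqref{model}. Suppose that
\[
mq\ge C\mu^2nr^2\qquad\text{and}\qquad m\ge C(r+\log q).
\]
Then, for any $T\ge1$, with probability (w.p.) at least $1-Ce^{-c\min(m,n)}$, Algorithm \ref{alg} satisfies
\[
\err(U^t)\le4\cdot2^{-t}\|X^*\|_F\quad(0\le t\le T),\qquad
\matdist(\hat X,X^*)\le C2^{-T}\|X^*\|_F .
\]
On the same event, $\sin\Theta(U^T,U^*)\le4\kappa\sqrt r\,2^{-T}$ and $\dist(\hat x_k,x_k^*)\le C\kappa\sqrt r\,2^{-T}\|x_k^*\|$ for every $k$.
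\end{theorem}

The proof is in Sec.~\ref{sec:proof}. Relative matrix error $\epsilon$ is reached after $\log_2(C/\epsilon)$ iterations. All three error bounds of \cite[Theorem 2.1]{nnv} are reached after $\log_2(C\kappa\sqrt r/\epsilon)$ iterations. If also $m\ge C\log n$, as assumed there, the failure probability is at most $Cn^{-10}$.

\begin{remark}[Unknown rank]
The proof uses only that $X^*$ has rank at most $r$ and that $\max_k\|b_k^*\|^2\le cm/(nr)$. So $r$ may be any upper bound on the rank for which the hypotheses hold.
\end{remark}

\begin{remark}[Time complexity]
We count arithmetic operations on the event of Theorem \ref{main} and treat SVDs as exact. All subspaces have dimension $O(r)$. In their coordinates, fitting all columns costs $O(mqnr+mqrL)$, and selecting $S_j$ costs $O(mqnr)$. Line \ref{line:filter} makes at most $s=O(n)$ deletions, each costing $O(qr)$ by a rank one update. The total is $O(mqnr(T+\log(mq))+mqrT^2)$, plus the top $r$ singular vectors or eigenvectors of the $T+J+1$ matrices $G$ and $Y_j$. Each of these matrices can be applied to a vector in time $O(mqn)$.
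\end{remark}

\section{Proof of Theorem \ref{main}}\label{sec:proof}
Sec.~\ref{sec:overall} states three lemmas about single columns, an initialization claim and a descent claim, and deduces the theorem. The two claims are proved in Sec.~\ref{sec:init} and Sec.~\ref{sec:descent}. Lemmas stated without proof are proved in Appendix \ref{app:lemmas}.

\subsection{Overall lemmas and proof of Theorem \ref{main}}\label{sec:overall}
Put $\eta=\gamma^2/9$ and $d=\lceil8r/\gamma^2\rceil$. For $C$ large in terms of $K$ and $\gamma$, the first hypothesis of the theorem gives $\|b_k^*\|^2\le\ell$ for all $k$. This is the only way in which it is used. Since $P_W^\perp x_k^*=P_W^\perp U^*\Sigma^*b_k^*$, it follows that
\begin{equation}\label{colerr}
\|P_W^\perp x_k^*\|\le\sqrt\ell\,\err(W)\qquad\text{for all $k$ and all subspaces $W$.}
\end{equation}

\begin{definition}
Column $k$ is \emph{$V$-regular}, for a subspace $V$, if for all unit vectors $u,v\in V$ and all $1$-Lipschitz functions $\phi:\R\to[0,1]$,
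\[
\Big|\frac1p\sum_{i=1}^p\phi(a_{ik}'u)(a_{ik}'v)^2-\E\,\phi(a'u)(a'v)^2\Big|\le\eta,\qquad a\sim\mathcal N(0,I).
\]
\end{definition}

\begin{lemma}[Few columns are irregular]\label{regular}
Let $p\ge C(r+\log q)$ and let $K$ be large enough.
\begin{enumerate}
\item[(a)] For a fixed $V$ with $\dim V\le d$, w.p. at least $1-e^{-cp}$ every column is $V$-regular.
\item[(b)] W.p. at least $1-3e^{-cp}$, simultaneously for all $V$ with $\dim V\le d$,
\begin{equation}\label{irr}
\sum_{k\ \text{not $V$-regular}}\Big(1+\frac{\|P_VA_k\|^2}{p}\Big)\le s .
\end{equation}
\end{enumerate}
\end{lemma}

The next two lemmas are deterministic.

\begin{lemma}[Properties of a regular column]\label{props}
Let $V\supseteq U^*$ and let column $k$ be $V$-regular. Then:
\begin{enumerate}
\item[(a)] $\|P_V(A_kA_k'/p-I)P_V\|\le\eta$; in particular $|\nu_k^2/\|x_k^*\|^2-1|\le\eta$.
\item[(b)] $\|P_V(D_k-\bar x_k\bar x_k')P_V\|\le\gamma^2$.
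\item[(c)] If $x=\pm x_k^*$, $z\in V$, $\eta\le\rho\le1/4$ and $\|x-z\|\le\rho\|x\|$, then $\|P_Vg_k(z)-(x-z)\|\le6\rho^{1/4}\|x-z\|$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Recovery of a column]\label{fit}
If $V\supseteq W+U^*$ and column $k$ is $V$-regular, then
\[
\dist(\Fit_k(W),x_k^*)\le\epsilon_k(W):=12^5\|P_W^\perp x_k^*\|+2^{-L}\|x_k^*\| .
\]
\end{lemma}

Apply \eqref{colerr} to $W$ and to $\{0\}$. We see that whenever $\theta\ge\max(\err(W),2^{-L}\|X^*\|_F)$,
\begin{equation}\label{epsk}
\sum_k\epsilon_k(W)^2\le C_1^2\theta^2,\qquad\max_k\epsilon_k(W)\le C_1\sqrt\ell\,\theta .
\end{equation}

Let $\cE$ be the event that \eqref{irr} holds for all $V$ with $\dim V\le d$ and that every column is $U^*$-regular. It depends only on the main batch and has probability at least $1-4e^{-cp}$. On $\cE$ we have $\nu_k/\|x_k^*\|\in[1/2,2]$ for all $k$, and therefore
\begin{equation}\label{Delta}
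\|X^*\|_F\le\Delta_0\le4\|X^*\|_F,\qquad 2^{-L}\|X^*\|_F\le\gamma\Delta_t\quad(t\le T).
\end{equation}

\begin{claim}[Initialization]\label{init}
Given any main batch in $\cE$, the following holds w.p. at least $1-4e^{-n}$. We have $\dim\Wi\le5r/\gamma^2$, and there is a set $\cH\subseteq[q]$ such that
\[
\|P_{\Wi}^\perp\bar x_k\|\le3\gamma\ \text{ for all }k\notin\cH,\qquad\|P_{\Wi}^\perp\bar X_\cH\|^2\le2s .
\]
\end{claim}

\begin{claim}[Descent]\label{descent}
Assume $\cE$ and the conclusion of Claim \ref{init}. If $t<T$ and $\err(U^t)\le\Delta_t$, then $\err(U^{t+1})\le\Delta_t/2=\Delta_{t+1}$.
\end{claim}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{Delta}, $\err(U^0)\le\Delta_0$. The two claims give $\err(U^t)\le\Delta_t\le4\cdot2^{-t}\|X^*\|_F$ for all $t\le T$. The subspace $V=U^T+U^*$ is independent of the final batch. By Lemma \ref{regular}(a), w.p. at least $1-e^{-cp}$ all columns are $V$-regular for that batch. Lemma \ref{fit} and \eqref{epsk} then give $\matdist(\hat X,X^*)\le C_1\Delta_T$. Also
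\[
\sin\Theta(U^T,U^*)\le\err(U^T)/\sigma_{\min}^*\le4\kappa\sqrt r\,2^{-T}.
\]
The bound for each column follows from Lemma \ref{fit}, because $\|P_{U^T}^\perp x_k^*\|\le\sin\Theta(U^T,U^*)\|x_k^*\|$.
\end{proof}

\subsection{Proof of Claim \ref{init}}\label{sec:init}
One round finds a subspace that lies almost inside $U^*$ and captures every strong direction of the selected columns. No eigenvalue gap is needed for this.

\begin{lemma}\label{spectral}
Let $K$ be large enough. Given any main batch in $\cE$, w.p. at least $1-4e^{-n}$, every round $j$ with $|S_j|\le q_j$ satisfies
\[
\dim Q_j\le r,\qquad\|P_*^\perp P_{Q_j}\|\le\gamma/2,\qquad\|P_{Q_j}^\perp\bar X_{S_j}\|^2\le\frac{\gamma^2q_j}{8r}.
\]
\end{lemma}

\begin{proof}[Proof of Claim \ref{init}]
Assume the conclusion of Lemma \ref{spectral}. Since $W_{j-1}\supseteq W_j$, we have $S_{j-1}\subseteq S_j$. If column $k$ is $(W_j+U^*)$-regular, then by Lemma \ref{props}(b) the number $\|P_{W_j}D_kP_{W_j}\|$ is within $\gamma^2$ of $1-\|P_{W_j}^\perp\bar x_k\|^2$. So for such $k$,
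\begin{equation}\label{test}
k\in S_j\ \Rightarrow\ \|P_{W_j}^\perp\bar x_k\|>2\gamma,\qquad\quad
k\notin S_j\ \Rightarrow\ \|P_{W_j}^\perp\bar x_k\|\le3\gamma .
\end{equation}
We prove two statements by downward induction on $j$:
\begin{enumerate}
\item[(i)] $W_j$ has an orthonormal basis whose vectors all satisfy $\|P_*w\|\ge\gamma/2$;
\item[(ii)] $|S_j|\le q_j$.
\end{enumerate}
The sum of $\|P_*w\|^2$ over an orthonormal family is at most $r$. Thus (i) implies $\dim W_j\le4r/\gamma^2$, and \eqref{irr} applies to $W_j+U^*$. Both statements are clear for $j=J$. Assume them for some $j\ge1$.

The vectors added in round $j$ are orthonormal and orthogonal to $W_j$. Each satisfies
\[
\gamma<\|P_{Q_j}w\|\le\|P_*w\|+\|P_{Q_j}P_*^\perp\|\le\|P_*w\|+\gamma/2 ,
\]
which gives (i) for $j-1$.

By construction $\|P_{W_{j-1}}^\perp P_{Q_j}\|\le\gamma$, so $\|P_{W_{j-1}}^\perp\bar x_k\|\le\gamma+\|P_{Q_j}^\perp\bar x_k\|$. By \eqref{test}, every $(W_{j-1}+U^*)$-regular $k\in S_{j-1}$ is therefore a member of $S_j$ with $\|P_{Q_j}^\perp\bar x_k\|>\gamma$. Since $\bar X$ has rank at most $r$, Lemma \ref{spectral} gives $\|P_{Q_j}^\perp\bar X_{S_j}\|_F^2\le\gamma^2q_j/8$. So there are at most $q_j/8$ such members. Adding the irregular columns, $|S_{j-1}|\le q_j/8+s\le q_j/4=q_{j-1}$. This completes the induction.

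Now $\dim\Wi\le4r/\gamma^2+r$. Let $\cH$ consist of $S_0$ and the at most $s$ columns that are not $(W_0+U^*)$-regular. The bound for $k\notin\cH$ follows from \eqref{test}. As $Q_0\subseteq\Wi$ and the $\bar x_k$ are unit vectors, $\|P_{\Wi}^\perp\bar X_\cH\|^2\le\gamma^2q_0/(8r)+s\le2s$.
\end{proof}

\subsection{Proof of Claim \ref{descent}}\label{sec:descent}
In this subsection we assume $\cE$ and the conclusion of Claim \ref{init}; no further randomness is used. The first lemma is the central step of the paper. It shows that the columns whose signs cannot be inferred carry only a small part of the error, whatever the singular values are.

\begin{lemma}\label{key}
Let $W\supseteq\Wi$, $e_k=P_W^\perp x_k^*$ and $\cB=\{k:\|e_k\|>3\gamma\|x_k^*\|\}$. Then $\sum_{k\in\cB}\|e_k\|^2\le\gamma^2\err(W)^2$.
\end{lemma}
\begin{proof}
Let $F=P_W^\perp U^*\Sigma^*$, so that $e_k=Fb_k^*$ and $\|F\|_F=\err(W)$. Then $\|e_k\|^2=\langle F'e_k,b_k^*\rangle\le\sqrt\ell\,\|F'e_k\|$, and so
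\[
\frac{\|e_k\|^4}{\|x_k^*\|^2}\le\ell\,\|F'P_W^\perp\bar x_k\|^2 .
\]
Since $W\supseteq\Wi$, we have $\cB\subseteq\cH$ and $\|P_W^\perp\bar X_\cH\|^2\le2s$. Hence
\[
9\gamma^2\sum_{k\in\cB}\|e_k\|^2\le\sum_{k\in\cH}\frac{\|e_k\|^4}{\|x_k^*\|^2}\le\ell\,\|F'P_W^\perp\bar X_\cH\|_F^2\le2s\ell\,\|F\|_F^2=2\gamma^4\err(W)^2.\qedhere
\]
\end{proof}

\begin{lemma}[Expansion]\label{expand}
If $t<T$ and $\err(U^t)\le\Delta_t$, then $\err(W^+)\le\Delta_t/(8C_1)$.
\end{lemma}
\begin{proof}
Write $\Delta=\Delta_t$ and $E=P_W^\perp X^*=[e_1,\dots,e_q]$, so that $\|E\|_F\le\Delta$. Let $V=W^++U^*$. Its dimension is at most $5r/\gamma^2+3r\le d$, so \eqref{irr} applies to it, although it depends on the data. Changing the signs of columns of $X^*$ affects neither our assumptions nor the conclusion. We may thus assume that $h_k:=x_k^*-\tilde x_k$ has norm $\dist(\tilde x_k,x_k^*)$.

Put $Z=P_VG-E$ and let $R\subseteq V$ be the range of $E$. Since $Q\subseteq V$ and $\dim R\le r$, the choice of $Q$ gives
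\[
\|P_QP_VG\|_F=\|P_QG\|_F\ge\|P_RG\|_F=\|P_RP_VG\|_F .
\]
Therefore $\|P_Q^\perp P_VG\|_F\le\|P_R^\perp P_VG\|_F\le\|Z\|_F$, and
\begin{equation}\label{twoZ}
\err(W^+)=\|P_{W^+}^\perp E\|_F\le\|P_Q^\perp E\|_F\le2\|Z\|_F .
\end{equation}

The projectors $P_V$ and $P_W^\perp$ commute, and $P_W^\perp h_k=e_k$. So the columns of $Z$ are $z_k=P_W^\perp(P_V\tilde g_k-h_k)$. We will also use
\begin{equation}\label{gbound}
\|P_Vg_k(\tilde x_k)\|\le\frac{\|P_VA_k\|}{p}\,\big\|y_k-|A_k'\tilde x_k|\big\|,\qquad
\big\|y_k-|A_k'\tilde x_k|\big\|\le\|A_k'h_k\| .
\end{equation}
If $k$ is $V$-regular, then $\|h_k\|\le\epsilon_k(W)\le C_1\sqrt\ell\Delta$ by Lemma \ref{fit} and \eqref{epsk}. By \eqref{gbound} and Lemma \ref{props}(a), such a column passes the test in line \ref{line:trunc}, so $\tilde g_k=g_k(\tilde x_k)$. We bound $Z$ on three groups of columns, with $\cB$ as in Lemma \ref{key}.

\emph{Regular columns outside $\cB$.} As $2^{-L}\le\gamma$, we have $\|h_k\|\le3C_1\gamma\|x_k^*\|$. Lemma \ref{props}(c) with $\rho=3C_1\gamma=(200C_1^2)^{-4}$ gives $\|z_k\|\le0.03\,\epsilon_k(W)/C_1^2$. By \eqref{epsk}, this part of $Z$ has Frobenius norm at most $0.03\Delta/C_1$.

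\emph{Regular columns in $\cB$.} Here $\epsilon_k(W)\le C_1\|e_k\|$. By \eqref{gbound} and Lemma \ref{props}(a), $\|z_k\|\le(2+\eta)\|h_k\|\le3C_1\|e_k\|$. By Lemma \ref{key}, this part has norm at most $3C_1\gamma\Delta$.

\emph{Irregular columns.} Line \ref{line:trunc}, \eqref{gbound} and \eqref{colerr} give
\[
\|z_k\|\le\|P_V\tilde g_k\|+\|e_k\|\le3C_1\sqrt\ell\,\Delta\,\big(1+\|P_VA_k\|^2/p\big)^{1/2}.
\]
By \eqref{irr}, this part has norm at most $3C_1\sqrt{s\ell}\,\Delta=3C_1\gamma^2\Delta$.

Since $6C_1\gamma\le0.03/C_1$, we obtain $\|Z\|_F\le0.06\Delta/C_1$. The lemma follows from \eqref{twoZ}.
\end{proof}

The last lemma shows that pruning is unaffected by $s$ arbitrary columns, again with no dependence on $\kappa$.

\begin{lemma}[Pruning]\label{prune}
Let $\delta>0$, and let $\cG\subseteq[q]$ omit at most $s$ indices. Suppose that $\sum_{k\in\cG}\dist(\hat x_k,x_k^*)^2\le\delta^2$ and that $\dist(\hat x_k,x_k^*)\le\sqrt\ell\,\delta$ for $k\in\cG$. Then line \ref{line:filter} deletes no index of $\cG$, and line \ref{line:svd} gives $\err(U^{t+1})\le4\delta$.
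\end{lemma}
\begin{proof}
Choose the signs of the columns of $X^*$ so that the columns of $H=\hat X_\cG-X^*_\cG$ realize the distances. We have $B_\cG^*{B_\cG^*}'\succeq(1-s\ell)I\succeq I/2$, and hence
\begin{equation}\label{dom}
X^*{X^*}'\preceq2X_\cG^*{X_\cG^*}'\preceq4(\hat X_\cG\hat X_\cG'+HH')\preceq4N_\cG .
\end{equation}
As long as $\cS\supseteq\cG$, this gives $\|N_\cS^{-1/2}U^*\Sigma^*\|\le2$. Then for $k\in\cG$,
\[
\|N_\cS^{-1/2}\hat x_k\|\le2\|b_k^*\|+\|\hat x_k-x_k^*\|/\delta\le3\sqrt\ell .
\]
By induction, no index of $\cG$ is deleted.

Now let $\cS$ be the final set and $O=\hat X_{\cS\setminus\cG}$. The stopping rule gives $\|N_\cS^{-1/2}O\|_F^2\le9s\ell\le1/2$. Thus $OO'\preceq N_\cS/2$, and $N_\cS=N_\cG+OO'$ yields $N_\cS\preceq2N_\cG$. Since $P_*^\perp\hat X_\cG=P_*^\perp H$,
\[
\|P_*^\perp O\|_F^2\le\|P_*^\perp N_\cS P_*^\perp\|\,\|N_\cS^{-1/2}O\|_F^2\le\|P_*^\perp N_\cG P_*^\perp\|\le2\delta^2 .
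\]
So $\|P_*^\perp\hat X_\cS\|_F^2\le3\delta^2$. By optimality of the SVD, the same bound holds with $U^{t+1}$ in place of $U^*$. The first inequality in \eqref{dom} now gives
\[
\err(U^{t+1})\le\sqrt2\,\|P_{U^{t+1}}^\perp X_\cG^*\|_F\le\sqrt2(\sqrt3+1)\delta\le4\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim \ref{descent}]
Let $\cG$ be the set of $(W^++U^*)$-regular columns. It omits at most $s$ indices by \eqref{irr}. By Lemma \ref{expand} and \eqref{Delta}, we may apply \eqref{epsk} to $W^+$ with $\theta=\Delta_t/(8C_1)$. Together with Lemma \ref{fit}, this verifies the assumptions of Lemma \ref{prune} for $\delta=\Delta_t/8$. Hence $\err(U^{t+1})\le\Delta_t/2$.
\end{proof}

\section{Limits on the Sample Complexity}\label{sec:limits}
\subsection{Uniqueness}
Without a limit on computation, a linear dependence on $r$ is enough. The proof is a dimension count of the kind used for standard PR in \cite{bce}.

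\begin{proposition}\label{unique}
Assume \eqref{incoh} and $mq>\mu^2nr+qr$. Almost surely, every matrix of rank at most $r$ that is consistent with \eqref{model} equals $X^*$ up to the signs of its columns.
\end{proposition}

\subsection{A low-degree barrier}
Consider $\bar q$ columns with $m$ measurements each. Under the planted law $\mathbb P$, we draw a uniformly random $n\times r$ matrix with orthonormal columns, let each $x_k^*$ be one of its columns chosen independently and uniformly, and generate the data by \eqref{model}. Under the null law $\mathbb Q$, the $y_{ik}$ are absolute values of independent standard Gaussians and are independent of the design. Define
\[
\Adv_D=\sup_f\frac{\E_{\mathbb P}f}{(\E_{\mathbb Q}f^2)^{1/2}},
\]
where $f$ ranges over nonzero polynomials of degree at most $D$ in the design vectors, with coefficients that are arbitrary square integrable functions of the $y_{ik}$. The low-degree conjecture \cite{kwb} predicts that no polynomial time test has vanishing error if $\Adv_D$ stays bounded for some $D\ge(\log n)^{1+c}$.

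\begin{theorem}\label{lowdeg}
If $n\ge4r$, $m\bar q\le nr^2/32$ and $D\le n/(2m\log(m\bar q+1))$, then $\Adv_D^2\le2^{r^2/2}+2r^2$.
\end{theorem}

Both results are proved in Appendix \ref{app:limits}. The Hermite calculation used there is standard for PR and single-index models \cite{av,damian}.

To relate Theorem \ref{lowdeg} to LRPR, fix $r$ and $\mu\ge\sqrt2$ and let $n\to\infty$. Take $m=\lceil\sqrt n\rceil$, $q=\lfloor\mu^2nr^2/(100m)\rfloor$ and $\bar q=\lceil2q/\mu^2\rceil$, and pad the planted matrix with $q-\bar q$ zero columns. With probability $1-o(1)$, each of the $r$ directions is used between $\bar q/(2r)$ and $3\bar q/(2r)$ times. Then \eqref{incoh} holds and $\kappa\le\sqrt3$. Also $m\gg r+\log q$, and $\Adv_D$ is bounded up to degree $c\sqrt n/\log n$.

A solver for such instances gives a test. Run it to column accuracy $\epsilon=o(1)$ without the last measurement of each column, and accept if $\big||a_{m1}'\hat x_1|-y_{m1}\big|\le\sqrt\epsilon$. This accepts with probability $1-o(1)$ under $\mathbb P$ and with probability at most $2\sqrt\epsilon$ under $\mathbb Q$. So, if the conjecture holds for this problem, no polynomial time algorithm satisfies Theorem \ref{main} with $\mu^2r^2$ replaced by a function of $(\mu,r)$ of smaller order.

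This is evidence and not an unconditional lower bound. Lattice methods are known to beat low-degree predictions in some noise-free problems, including standard PR \cite{szb}. Also, since the argument keeps $r$ fixed, it does not exclude a bound such as $\mu^2nr\log^Cn$.

\section{Conclusions and Future Work}\label{sec:concl}
We showed that LRPR can be solved in polynomial time, to any accuracy and at any condition number, when $mq\ge C\mu^2nr^2$ and $m\ge C(r+\log q)$. Our constants were chosen to keep the proofs short and are far from practical, and we make no empirical claims. It remains open whether AltMinLowRaP itself has the same guarantee, and whether the guarantee extends to complex or noisy measurements. A low-degree lower bound for estimation with growing $r$ would also be of interest.

\appendices
\section{Proofs of the Lemmas from Sec.~\ref{sec:proof}}\label{app:lemmas}
\subsection{Standard facts}
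Besides Hoeffding's inequality, we use the following facts \cite{versh,blm}.
\begin{enumerate}
\item[(F1)] Any subset of the unit ball of a $k$-dimensional normed space contains an $\epsilon$-net of itself of size at most $(1+2/\epsilon)^k$.
\item[(F2)] A $1$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $1$, and $\Pr(f>\E f+t)\le e^{-t^2/2}$.
\item[(F3)] A $p\times d$ standard Gaussian matrix with $p\ge d$ has $\sqrt p-\sqrt d\le\E\sigma_{\min}\le\E\sigma_{\max}\le\sqrt p+\sqrt d$.
\item[(F4)] (Bernstein.) A sum of at most $N$ independent centered variables, with sub-exponential norms at most an absolute constant, has absolute value at most $C(\sqrt{Nu}+u)$ w.p. at least $1-2e^{-u}$.
\end{enumerate}

\subsection{Proof of Lemma \ref{regular}}
Regularity passes to subspaces, and $\|P_VA_k\|$ increases with $V$. So we replace $d$ by $\min(d,n)$, assume $\dim V=d$, and identify $V$ with an $n\times d$ matrix with orthonormal columns. For a $p\times d$ matrix $\Gamma$ with rows $\xi_i'$, put
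\[
\dev(\Gamma)=\sup_{u,v,\phi}\Big|\frac1p\sum_i\phi(\xi_i'u)(\xi_i'v)^2-\E\,\phi(\xi'u)(\xi'v)^2\Big|,\qquad\xi\sim\mathcal N(0,I_d).
\]
The supremum is over unit $u,v\in\R^d$ and $1$-Lipschitz $\phi:\R\to[0,1]$. Column $k$ is $V$-regular exactly when $\dev(A_k'V)\le\eta$.

\emph{Step 1: one Gaussian matrix.} Let $\epsilon=\eta/9$, and choose $R\ge1$ with $\E(g^2-R^2)_+\le\epsilon$ for $g\sim\mathcal N(0,1)$. Let $\zeta=\epsilon/(5R^2)$. Call $\Gamma$ \emph{stable} if $\dev(\tilde\Gamma)\le\eta$ whenever $\|\tilde\Gamma-\Gamma\|\le\zeta\sqrt p$. We show that, for $p\ge Cd$, a standard Gaussian $\Gamma$ is stable w.p. at least $1-e^{-c_1p}$, where $c_1>0$ is absolute.

Let $\psi(t)=\min(t^2,R^2)$. Define $\dev_R$ like $\dev$, with $\psi(\cdot)$ in place of the square, and let $\iso(\Gamma)=\|\Gamma'\Gamma/p-I\|$. The nonnegative function $t^2-\psi(t)$ has Gaussian mean at most $\epsilon$. Taking $\phi\equiv1$ shows that its average over the points $\xi_i'v$ is at most $\epsilon+\iso+\dev_R$. Therefore, for every matrix,
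\begin{equation}\label{trunc}
\dev\le2\,\dev_R+\iso+\epsilon .
\end{equation}
By (F2) and (F3), w.p. at least $1-2e^{-cp}$ we have $\iso(\Gamma)\le\epsilon$, and in particular $\|\Gamma\|\le2\sqrt p$. On this event, the expression inside the supremum that defines $\dev_R(\Gamma)$ is $6R^2$-Lipschitz in each of $u$, $v$ and $\phi$. Here $\phi$ is measured in the norm $\sup_t|\phi(t)|/(1+|t|)$, in which our class of functions is totally bounded by the Arzel\`a--Ascoli theorem. Nets of mesh $\epsilon/(18R^2)$ for the three arguments give at most $e^{Cd}$ triples. For each triple, Hoeffding's inequality bounds the probability of a deviation above $\epsilon$ by $2e^{-2p\epsilon^2/R^4}$. So $\iso(\Gamma)\le\epsilon$ and $\dev_R(\Gamma)\le2\epsilon$ w.p. at least $1-e^{-c_1p}$.

If now $\|\tilde\Gamma-\Gamma\|\le\zeta\sqrt p$, then $\dev_R(\tilde\Gamma)\le2\epsilon+(R^2+2R)\zeta\le3\epsilon$ and $\iso(\tilde\Gamma)\le\epsilon+5\zeta\le2\epsilon$. By \eqref{trunc}, $\Gamma$ is stable. A union bound over $k$ proves part (a).

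\emph{Step 2: a uniform upper bound.} We show that, w.p. at least $1-2e^{-p}$,
\begin{equation}\label{upper}
\sum_{k\in S}\|A_k'M\|^2\le100\,(p|S|+nd)\,\|M\|^2\qquad\text{for all }S\subseteq[q],\ M\in\R^{n\times d}.
\end{equation}
Let $f_S(M)$ be the square root of the left side. For fixed $S\ne\emptyset$ and $\|M\|\le1$, it is a $1$-Lipschitz function of the design. Its mean is at most $3\sqrt{p|S|}$, since $\E\|A_k'M\|^2\le(\sqrt p+\sqrt d)^2+1\le9p$. By (F2), it exceeds $5\sqrt{p|S|+nd}$ w.p. at most $e^{-2p|S|-2nd}$. Take a union bound over a $1/2$-net of the spectral norm unit ball, of size at most $5^{nd}$, and over the at most $q^j\le e^{pj}$ sets of each size $j\ge1$. Since $f_S$ is a seminorm, its supremum over the ball is at most twice its maximum over the net. This proves \eqref{upper}.

For any $M\neq0$, apply \eqref{upper} to the set of $k$ with $\|A_k'M\|^2>200p\|M\|^2$. We find that this set has at most $nd/p$ elements.

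\emph{Step 3: all subspaces.} Take a $(\zeta/15)$-net, in spectral norm, of the $n\times d$ matrices with orthonormal columns. By (F1) it has size at most $e^{C_2nd}$ for an absolute $C_2$. For $V_0$ in the net, the matrices $A_k'V_0$ are independent and standard Gaussian. The probability that at least $j$ of them are unstable is at most $(qe^{-c_1p})^j\le e^{-c_1pj/2}$. Take $j=\lfloor C_3nd/p\rfloor+1$ with $C_3=4C_2/c_1$. Then, w.p. at least $1-e^{-c_1p/4}$, every $V_0$ in the net has at most $C_3nd/p$ unstable indices.

Given any $V$, choose $V_0$ in the net with $\|V-V_0\|\le\zeta/15$. By Step 2, $\|A_k'V-A_k'V_0\|\le\zeta\sqrt p$ for all but at most $nd/p$ indices. So at most $(C_3+1)nd/p$ columns are not $V$-regular. Applying \eqref{upper} to these columns with $M=V$ bounds the sum in \eqref{irr} by $Cnd/p$. This is at most $s$ for $K$ large. \hfill$\square$

\subsection{Proof of Lemmas \ref{props} and \ref{fit}}
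We drop the index $k$ and write $x$ for $\pm x_k^*$ and $\bar x=x/\|x\|$.

\begin{proof}[Proof of Lemma \ref{props}]
(a) Take $\phi\equiv1$ in the definition of regularity.

(b) Let $\phi_0(t)=e^{-t^2/2}$. For a unit vector $v$, a Gaussian integral gives $2\sqrt2\,\E\,\phi_0(a'\bar x)(a'v)^2=2-(\bar x'v)^2$. Since $t^2e^{-t^2/2}\le1$, we have $|\phi_0(\lambda t)-\phi_0(t)|\le|\log\lambda|$ for all $\lambda>0$. By (a), it follows that $|\phi_0(y_i/\nu)-\phi_0(a_i'\bar x)|\le\eta$. So for unit $v\in V$,
\[
|v'Dv-(\bar x'v)^2|\le2\sqrt2\,\big(\eta+\eta(1+\eta)\big)\le9\eta=\gamma^2 .
\]

(c) Let $h=x-z$. If $h=0$, then $g(z)=0$. Otherwise let $\bar h=h/\|h\|$ and $t=\sqrt\rho\le1/2$. Write $\sgn(A'z)\circ y=A'x+\xi$. If $\xi_i\ne0$, then $(a_i'z)(a_i'x)\le0$, so $|a_i'x|\le|a_i'h|$. This has two consequences. First, $|\xi_i|\le2|a_i'h|$. Second, $|a_i'\bar x|\le t^2|a_i'\bar h|$, so that $|a_i'\bar x|\le t$ or $|a_i'\bar h|\ge1/t$. With $\phi_1(u)=(2t-|u|)_+$ and $\phi_2(u)=\min(1,t|u|)$, we therefore have
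\[
\frac{\|\xi\|^2}{p}\le\frac{4\|h\|^2}{p}\sum_i\Big(\frac{\phi_1(a_i'\bar x)}{t}+\phi_2(a_i'\bar h)\Big)(a_i'\bar h)^2 .
\]
The conditional mean of $(a'\bar h)^2$ given $a'\bar x$ is at most $1$ when $|a'\bar x|\le1$. Hence $\E\,\phi_1(a'\bar x)(a'\bar h)^2\le4t^2/\sqrt{2\pi}\le1.6t^2$. Also $\E\,\phi_2(a'\bar h)(a'\bar h)^2\le t\,\E|a'\bar h|^3\le1.6t$. By regularity and $\eta\le t^2$,
\[
\|\xi\|^2/p\le4\|h\|^2\,(3.2t+\eta/t+\eta)\le20t\|h\|^2 .
\]
Finally, $P_Vg(z)-h=P_V(AA'/p-I)h+P_VA\xi/p$. By (a), its norm is at most $\eta\|h\|+\sqrt{20t(1+\eta)}\,\|h\|\le6\sqrt t\,\|h\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fit}]
The case $W=\{0\}$ is trivial. Let $e=P_W^\perp x$ and $\rho=12^{-4}$. We have
\[
z^{\tau+1}=P_W(I-AA'/p)z^\tau+P_WA\big(\sgn(A'z^\tau)\circ y\big)/p ,
\]
so $\|z^{\tau+1}\|\le\eta\|z^\tau\|+(1+\eta)\|x\|$ by Lemma \ref{props}(a). By induction $\|z^\tau\|\le2\|x\|$ for all $\tau$. If $\|e\|>\rho\|x\|/4$, this already gives $\dist(z^L,x)\le3\|x\|\le12^5\|e\|$.

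Suppose that $\|e\|\le\rho\|x\|/4$. Compare $w$ with $P_W\bar x/\|P_W\bar x\|$ and use Lemma \ref{props}(b) twice. This gives $(w'\bar x)^2\ge1-\rho^2/16-2\gamma^2$. Hence $\dist(w,\bar x)^2\le2(1-(w'\bar x)^2)\le\rho^2/4$. For a suitable sign of $x$, we get $\|z^0-x\|\le(\rho/2+\eta)\|x\|\le\rho\|x\|$. Next,
\[
z^{\tau+1}-x=-e+P_W\big(P_Vg(z^\tau)-(x-z^\tau)\big).
\]
If $\|z^\tau-x\|\le\rho\|x\|$, then Lemma \ref{props}(c) gives $\|z^{\tau+1}-x\|\le\|e\|+\frac12\|z^\tau-x\|\le\rho\|x\|$. So this recursion holds for every $\tau$, and $\|z^L-x\|\le2\|e\|+2^{-L}\|x\|$.
\end{proof}

\subsection{Proof of Lemma \ref{spectral}}
Condition on the main batch and on the blocks used before round $j$. This fixes $S_j$ and the $\nu_k$, while block $I_j$ is still standard Gaussian. With $t_k=\nu_k/\|x_k^*\|\in[1/2,2]$, the conditional mean of \eqref{Yj} is
\[
M_j=\sum_{k\in S_j}\beta_k\bar x_k\bar x_k',\qquad
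\beta_k=\E\big[(g^2-1)\mathbf 1_{\{|g|>t_k\}}\big]=\sqrt{2/\pi}\;t_ke^{-t_k^2/2}\ge\frac15 .
\]
Suppose that $|S_j|\le q_j$, and let $u=2^jn$. Then $u/p_j\le4^{j+1}n/p=q_j/(Kr^2)$. Apply (F4) to $v'(Y_j-M_j)v$ for each $v$ in a $1/4$-net of the unit sphere of size at most $9^n$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. So, w.p. at least $1-2e^{-u}$,
\[
\|Y_j-M_j\|\le C\Big(\sqrt{\frac{uq_j}{p_j}}+\frac u{p_j}\Big)\le\frac{2Cq_j}{r\sqrt K}\le\frac{\gamma\omega_j}{2},
\]
provided that $K\ge(240C/\gamma^3)^2$. The failure probabilities sum over $j$ to at most $4e^{-n}$.

Let the columns of $\Xi$ be the selected orthonormal eigenvectors, so that $Y_j\Xi=\Xi\Lambda$ with $\Lambda\succeq\omega_jI$. Since $P_*^\perp M_j=0$, we have $P_*^\perp\Xi=P_*^\perp(Y_j-M_j)\Xi\Lambda^{-1}$. Thus $\|P_*^\perp P_{Q_j}\|\le\gamma/2<1$, which also forces $\dim Q_j\le r$. For a unit vector $v$ orthogonal to $Q_j$,
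\[
\tfrac15\|\bar X_{S_j}'v\|^2\le v'M_jv\le\omega_j+\|Y_j-M_j\|\le\tfrac32\omega_j .
\]
This is the last assertion, because $\frac{15}2\omega_j=\gamma^2q_j/(8r)$. \hfill$\square$

\section{Proofs of the Results from Sec.~\ref{sec:limits}}\label{app:limits}
\begin{proof}[Proof of Proposition \ref{unique}]
Fix a nonempty $S\subseteq[q]$. It suffices to show that, almost surely, no consistent matrix $X$ of rank at most $r$ has $\{k:x_k\ne\pm x_k^*\}=S$. Let $W=\mathrm{span}\{x_k^*:k\notin S\}$ have dimension $r-j$. The matrix $B_S^*{B_S^*}'$ acts as the identity on the $j$-dimensional space orthogonal to all $b_k^*$ with $k\notin S$. Taking its trace gives $j\le|S|\mu^2r/q$, and hence $nj<(m-r)|S|$.

The column span of any candidate $X$ contains $W$, so it is spanned by $W$ and $j$ further vectors. The possible blocks $X_S$ therefore form a semialgebraic set of dimension at most $nj+r|S|<m|S|$. For a given $X_S$, consistency confines each $a_{ik}$ with $k\in S$ to the union of the two hyperplanes $(x_k\pm x_k^*)^\perp$. So the consistent pairs $(X_S,(a_{ik})_{i\in[m],k\in S})$ form a semialgebraic set of dimension less than $m|S|+(n-1)m|S|=nm|S|$. Its projection to the design vectors has measure zero.
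\end{proof}

\begin{proof}[Proof of Theorem \ref{lowdeg}]
Let $N=m\bar q$. All planted columns are unit vectors, so $y=(y_{ik})$ is independent of $X^*$ and has the same law under $\mathbb P$ and $\mathbb Q$. Expand $f$ in the orthonormal Hermite polynomials $H_\alpha$ of the design. Cauchy--Schwarz gives
\[
\Adv_D^2\le\sum_{|\alpha|\le D}\E_y\big(\E_{\mathbb P}[H_\alpha\mid y]\big)^2 .
\]
For one design vector $a$ and a unit vector $x$, we have $\E[e^{t'a-\|t\|^2/2}\mid a'x=z]=e^{z\,t'x-(t'x)^2/2}$. Comparing coefficients, for $|\alpha|=j$,
\[
\E[H_\alpha(a)\mid a'x=z]=\sqrt{j!/\alpha!}\;x^\alpha H_j(z).
\]
Conditioning on $|z|$ instead leaves this unchanged for even $j$ and makes it zero for odd $j$. Moreover $\E H_j(z)^2=1$ and $\sum_{|\alpha|=j}(j!/\alpha!)\,x^\alpha\tilde x^\alpha=(x'\tilde x)^j$. Write the square above as an expectation over two independent planted matrices $X,\tilde X$, and put $\rho_k=x_k'\tilde x_k$. We obtain
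\begin{equation}\label{series}
\Adv_D^2\le\E\sum_{(j_{ik}):\ 2\sum j_{ik}\le D}\ \prod_{i,k}\rho_k^{2j_{ik}},
\end{equation}
where the $j_{ik}$ are nonnegative integers.

Let $U,\tilde U$ be the two underlying $n\times r$ matrices and $M=U'\tilde U$. Given $M$, the $\rho_k$ are independent, uniformly chosen entries of $M$. Each entry is distributed as a coordinate of a random unit vector, whose absolute value exceeds $t$ w.p. at most $2e^{-nt^2/2}$. So the event that some squared entry exceeds $1/(2m)$ has probability at most $2r^2e^{-n/(4m)}$. The sum in \eqref{series} has at most $(N+1)^{D/2}\le e^{n/(4m)}$ terms, each at most $1$. This event therefore contributes at most $2r^2$.

On its complement, the sum is at most $\prod_k(1-\rho_k^2)^{-m}\le\prod_k(1+2m\rho_k^2)$. Given $M$, the last product has mean at most $\exp(\lambda\|M\|_F^2)$, where $\lambda=2N/r^2$. To bound the mean of this quantity, realize $\tilde U$ as the polar factor of an $n\times r$ standard Gaussian matrix $\Gamma=\tilde U(\Gamma'\Gamma)^{1/2}$. By orthogonal invariance, $\E[\Gamma\mid\tilde U]=\sigma\tilde U$ for a scalar $\sigma$, and $\sigma\ge\E\sigma_{\min}(\Gamma)\ge\sqrt n/2$ by (F3). Jensen's inequality gives
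\[
\E e^{\lambda\|M\|_F^2}\le\E e^{4\lambda\|U'\Gamma\|_F^2/n}=\Big(1-\frac{16N}{nr^2}\Big)^{-r^2/2}\le2^{r^2/2}.\qedhere
\]
\end{proof}

\end{document}
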